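# No regular NCP function makes asynchronous AOR-Newton relaxation globally convergent for all M-matrix complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai's asynchronous multisplitting AOR-Newton method applies scalar Newton steps to Mangasarian's reformulation of a complementarity problem. It converges locally at a nondegenerate solution with an H-matrix Jacobian if $0\le r\le\omega$ and $0<\omega<2/(1+\varrho)$, where $\varrho$ is the spectral radius of the absolute Jacobi matrix. We determine limits on making this theorem global. Call a continuous NCP function regular if it is $C^1$ off the origin and has nonzero gradient at its other zeros. For every regular function and every fixed $\omega\in(0,2)$, the method cycles, with delays at most two, on a nondegenerate linear problem with a $3\times3$ M-matrix and arbitrarily small $\varrho$. For $\omega\le1$, even its synchronous Jacobi form cycles on some M-matrix problem. For Mangasarian's function, and for the Fischer–Burmeister function with $\omega\le1$, we also obtain failure on an open set, in dimension two and without delays. In contrast, there are nonregular functions that give global convergence, throughout Bai's parameter range, for all linear problems whose matrix is an H-matrix with positive diagonal.

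*AMS classification:* 65H10; 65K15; 65Y05; 90C33

*Keywords:* Complementarity problem; NCP function; Relaxation method; Asynchronous iteration; Global convergence; Periodic orbit

## 1. Introduction

For a mapping $F=(f_1,\dots,f_n)^{\mathrm T}:R^n\to R^n$, we study the problem

$$\mathrm{NCP}(F):\qquad x\ge0,\quad F(x)\ge0,\quad x^{\mathrm T}F(x)=0 .$$

A solution $x^*$ is *nondegenerate* if $x^*+F(x^*)>0$. An *NCP function* is a function $\phi:R^2\to R$ whose zero set is $\{(s,t):s\ge0,\ t\ge0,\ st=0\}$. It turns the problem into the equations $\phi(x_m,f_m(x))=0$. With $s^\pm=\max\{\pm s,0\}$, two standard choices are the functions of Mangasarian [13] and Fischer–Burmeister [10],

$$\phi_M(s,t)=st-(s^-)^2-(t^-)^2,\qquad \phi_{FB}(s,t)=s+t-\sqrt{s^2+t^2}.$$

Building on [5, 6], Bai [2] applied asynchronous multisplitting accelerated overrelaxation (AOR) to the equations given by $\phi_M$. His Method II replaces each scalar solve by one Newton-like step. Write $F'(x^*)=D-B$ with $D$ the diagonal part, and let $\varrho=\rho(|D|^{-1}|B|)$. For compatible splittings, Theorem 4.2 of [2] gives local convergence at a nondegenerate solution when $\varrho<1$ and

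$$0\le r\le\omega,\qquad 0<\omega<\frac{2}{1+\varrho}. \tag{1.1}$$

For affine $F$ one might expect a global theorem. Asynchronous multisplitting methods based on projection converge globally for H-matrices with positive diagonal [3, 4]. Newton's method for the whole system $\min\{x,F(x)\}=0$ converges globally for M-matrices [1], although it can cycle for P-matrices [8]. If $\phi_M$ is at fault, one could try another NCP function, a smaller $\omega$, or a stronger bound on $\varrho$.

We prove that no combination of these changes suffices while the NCP function remains smooth off the origin, with nonzero gradient at its other zeros. We call such functions regular. For each of them and each $\omega\in(0,2)$, we construct a cycle with delays at most two on a $3\times3$ M-matrix problem with arbitrarily small $\varrho$ (Theorem 4.1). For $\omega\le1$ we construct a synchronous cycle, on an M-matrix problem where $\varrho$ need not be small (Theorem 4.2). For $\phi_M$, and for $\phi_{FB}$ with $\omega\le1$, we obtain an open set of failing starting points without delays (Theorem 4.3).

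Theorem 4.4 marks the limits of this obstruction for linear problems with $D$ positive and $\varrho<1$. Global convergence on all of (1.1) becomes possible if the function may have kinks on its zero set, or if its gradient may vanish there. It is also possible with a regular function chosen for a prescribed compact range of diagonal entries. In particular, it holds for $\phi_M$ when $D=I$.

The closest negative results that we know are the cycles in [8] and the divergent schedules of Chazan and Miranker [9]. The former concern one particular function. The latter require the absolute iteration matrix to have spectral radius at least one, which (1.1) excludes. We borrow from [9] the idea of using delays to keep several values of a component available. Nonexistence theorems covering whole classes of NCP functions appear in [11, 14], but they concern the form or convexity of the function rather than the convergence of an iteration.

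## 2. Establishment of the methods

From now on $F(x)=Ax+q$, where $A=(a_{mj})=D-B$ has positive diagonal part $D$, and $\varrho=\rho(D^{-1}|B|)$. We call $A$ an *$H_+$-matrix* if $\varrho<1$. It is an M-matrix if, in addition, $B\ge0$.

Let $\phi$ be an NCP function that is differentiable off its zero set. For $a>0$, its Newton correction is

$$\Delta_a(s,t)=\frac{\phi(s,t)}{\phi_s(s,t)+a\phi_t(s,t)}. \tag{2.1}$$

We set $\Delta_a=0$ at the zeros of $\phi$. At other points it is undefined if the denominator vanishes.

For $i=1,\dots,\alpha$, let $B=L_i+V_i$, where $L_i$ is strictly lower triangular and $|B|=|L_i|+|V_i|$. Let $E_i=\operatorname{diag}(e^{(i)}_m)\ge0$ be supported on an index set $J_i$, with $\sum_iE_i=I$. A *schedule* consists of update sets $J_i(p)\subseteq J_i$, not all empty at any step $p$, and reading times $0\le s^{(i)}_m(p)\le p$. Each $m\in J_i$ must belong to infinitely many $J_i(p)$, and all reading times must tend to infinity with $p$. The numbers $p-s_m^{(i)}(p)$ are the *delays*.

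**Method II($\phi$).** *Start from $x^0\in R^n$. At step $p$, processor $i$ reads the vector $\xi$ with components $\xi_m=x_m^{s_m^{(i)}(p)}$ and sets $\tilde\xi=\xi$. For $m\in J_i(p)$, in increasing order, it computes*

$$
\begin{aligned}
t_m&=(D\xi-L_i\tilde\xi-V_i\xi+q)_m,\\
\tilde\xi_m&=\xi_m-r\,\Delta_{a_{mm}}(\xi_m,t_m),\\
x_m^{p,i}&=\xi_m-\omega\,\Delta_{a_{mm}}(\xi_m,t_m).
\end{aligned}
$$

*For the other indices it sets $x^{p,i}_m=x^p_m$. Then $x^{p+1}=\sum_iE_ix^{p,i}$.*

The function used in [2] is $-2\phi_M$. Hence Method II($\phi_M$) is the AOR-Newton method of [2] for the splittings $F^{(i)}(x;y)=(D-L_i)y-V_ix+q$. Difference quotients of affine mappings are exact, so the chord and Steffensen variants give the same iterates whenever they are defined.

Our counterexamples use one processor per component, with $J_i=\{i\}$ and $L_i=0$. They are therefore valid for every $r$. Write $f_m(x)=a_{mm}(x_m-z)$, where the *target* $z$ depends only on the other components. An update replaces the value $s$ read for $x_m$ by

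$$T_a(s,z)=s-\omega\,\Delta_a\bigl(s,a(s-z)\bigr),\qquad a=a_{mm}. \tag{2.2}$$

The exact solution of this scalar complementarity problem is $z^+$.

For a first example, take $\phi_M$, $n=1$, $F(x)=(x-1)/4$ and $\omega=4/13$. At $x=0$ and $x=-2/13$, the numerator of (2.1) is $-1/16$, and the denominators are $-1/8$ and $1/8$. The iterates therefore alternate between these two points. Scalar examples cannot give a general theorem, because $\phi_{FB}$ converges on all nondegenerate scalar problems when $\omega\le1$ (see Section 4).

## 3. Preliminaries

An NCP function is called **regular** if it is continuous on $R^2$, is $C^1$ on $R^2\setminus\{0\}$, and has nonzero gradient at each zero other than the origin. Both $\phi_M$ and $\phi_{FB}$ are regular. No symmetry, homogeneity or sign pattern is assumed. The function $\min\{s,t\}$ is not regular and is not treated here.

In Lemmas 3.1–3.4, $\phi$ is regular and $\omega\in(0,2)$ is fixed. Since $\phi$ vanishes on the two half-axes, we have, for $s,t>0$,

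$$\phi_s(s,0)=0\ne\phi_t(s,0),\qquad \phi_t(0,t)=0\ne\phi_s(0,t). \tag{3.1}$$

**Lemma 3.1.** (a) *Given $s_0,a_0,\eta>0$, there is $\delta>0$ such that, for all $a\ge a_0$, $|s-s_0|\le\delta$ and $|t|\le\delta$,*

$$\Delta_a(s,t)=\tau_a(s,t)\,t/a,$$

*where $\tau_a$ is continuous and $|\tau_a-1|\le\eta$.*

(b) *Given $a,t_0>0$, we have $\Delta_a(s,t)=\tau(s,t)\,s$ near $(0,t_0)$, where $\tau$ is continuous and $\tau(0,t_0)=1$.*

**Proof.** Take

$$\tau_a=\frac{\int_0^1\phi_t(s,\xi t)\,d\xi}{\phi_s(s,t)/a+\phi_t(s,t)},\qquad 
\tau=\frac{\int_0^1\phi_s(\xi s,t)\,d\xi}{\phi_s(s,t)+a\phi_t(s,t)},$$

and use (3.1) and the continuity of the gradient. □

Off the zero set of $\phi$, put $\ell=\log|\phi|$ and $\lambda_a=\ell_t+\ell_s/a$. The function $\lambda_a$ is continuous, and it tends to $\ell_t$ locally uniformly as $a\to\infty$. Moreover,

$$T_a(s,s-t/a)=s-\frac{\omega}{a\lambda_a(s,t)}. \tag{3.2}$$

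Small values of $\ell_t$ thus produce steps that are long compared with $t/a$. The next lemma shows that such values cannot be avoided.

**Lemma 3.2.** *At least one of the following holds.*

(P) *For every $\eta\in(0,1)$ there are $u,t>0$ with $t\,\ell_t(u,t)=\eta$.*

(N) *There are $u<0$ and $t_1<t_2$ with $\ell_t(u,t_1)<0<\ell_t(u,t_2)$.*

**Proof.** For $t>0$, put $d(t)=|\phi_s(0,t)|>0$. Then $|\phi(u,t)|/|u|\to d(t)$ as $u\to0$.

Suppose $d(2)\le d(1)$. Then $\ell(u,2)-\ell(u,1)<\eta/2$ for small $u>0$. By the mean value theorem, $t\ell_t(u,t)<\eta$ for some $t\in(1,2)$. For this fixed $u$, (3.1) gives $t\ell_t(u,t)\to1$ as $t\downarrow0$. The intermediate value theorem yields (P).

Suppose $d(2)>d(1)$. Then $|\phi(u,1)|<|\phi(u,2)|$ for $u<0$ close to zero. Also $|\phi(u,1)|<|\phi(u,-1)|$ for such $u$, since $\phi(0,1)=0\ne\phi(0,-1)$. The function $\ell(u,\cdot)$ is $C^1$ on $R$. The mean value theorem on $[-1,1]$ and on $[1,2]$ yields (N). □

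In case (P), given $K\ge2$, choose $u,t>0$ with $t\ell_t(u,t)=\omega/K$. For $z=u-t/a$, formula (3.2) gives

$$\frac{T_a(u,z)-u}{z-u}=\frac{\omega}{t\lambda_a(u,t)}\longrightarrow K\qquad(a\to\infty). \tag{3.3}$$

Here the value $u$ can also be reproduced, because $T_a(u,u)=u$. In case (N) the value $u$ is infeasible, and we reproduce it by two opposite steps.

**Lemma 3.3.** *Assume* (N), *and let $K\ge1$. There are $G>0$ and $\gamma_0<1$ with the following property. For all large $a$, with $u'=u+G/a$ and $w=u+KG/a$, there are $z_1,z_2,z_3$ such that*

$$T_a(u,z_1)=u',\qquad T_a(u',z_2)=u,\qquad T_a(u,z_3)=w, \tag{3.4}$$

$$|z_j-u|\le \frac{2G}{a}\quad(j=1,2,3),\qquad 0<\frac{z_2-z_1}{u'-u}\le\gamma_0 .$$

**Proof.** Choose $G>|t_1|+|t_2|$ so large that $\mu=\omega/G$ satisfies $\ell_t(u,t_1)<-\mu$ and $\ell_t(u,t_2)>\mu$. Near a zero of $\ell_t(u,\cdot)$ in $(t_1,t_2)$, choose $t_1'<t_2'$ in that interval with $|\ell_t(u,t_j')|<\mu$.

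Both $\lambda_a(u,\cdot)$ and $\lambda_a(u',\cdot)$ tend to $\ell_t(u,\cdot)$ uniformly on $[t_1,t_2]$. For large $a$ there are therefore $\hat t_1\in(t_1,t_1')$, $\hat t_2\in(t_2',t_2)$ and $\hat t_3\in(t_1,t_2)$ with

$$\lambda_a(u,\hat t_1)=-\mu,\qquad\lambda_a(u',\hat t_2)=\mu,\qquad\lambda_a(u,\hat t_3)=-\mu/K .$$

Put $z_1=u-\hat t_1/a$, $z_2=u'-\hat t_2/a$ and $z_3=u-\hat t_3/a$. Then (3.2) gives (3.4), and $|\hat t_j|<G$ gives the bound on $|z_j-u|$. Finally,

$$0<\frac{z_2-z_1}{u'-u}=1-\frac{\hat t_2-\hat t_1}{G}\le1-\frac{t_2'-t_1'}{G}=:\gamma_0 .\qquad\square$$

Write $T_a^k(s,z)$ for the $k$th iterate of $s$ with the target $z$ held fixed.

**Lemma 3.4.** *Let $z_0\ne0$, and suppose that $T_a^k(s_0,z_0)$ is defined for all $k$ and tends to $z_0^+$. Then $T_a^k(s,z)$ is defined and tends to $z^+$ uniformly on a neighborhood of $(s_0,z_0)$.*

**Proof.** By Lemma 3.1 and $|1-\omega|<1$, there are $\kappa<1$ and $\delta>0$ such that

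$$|T_a(s,z)-z^+|\le\kappa|s-z^+|\quad\text{if }|z-z_0|<\delta,\ |s-z^+|<\delta .$$

The denominator of (2.1) is nonzero along the given orbit. At a zero of $\phi$ this follows from (3.1), since $z_0\ne0$. Hence any finite number of iterates depend continuously on $(s,z)$ near $(s_0,z_0)$. A fixed number of steps thus brings all nearby orbits into the region of contraction. □

For the positive results we use

$$\phi_c(s,t)=st-c(s^-)^2-c(t^-)^2\quad(c\ge1),\qquad \chi(s,t)=s^+t^+-\sqrt{(s^-)^2+(t^-)^2}.$$

Each $\phi_c$ is a regular NCP function, and $\phi_1=\phi_M$. The NCP function $\chi$ is locally Lipschitz and is $C^1$ off its zero set, but has kinks on that set. The NCP function

$$\chi|\chi|=(s^+t^+)^2-(s^-)^2-(t^-)^2$$

is $C^1$ everywhere, but its gradient vanishes on the zero set. Related functions occur in [12, 15], and we claim no novelty for these formulas.

**Lemma 3.5.** *Let $\phi=\phi_c$ and $1/c\le a\le c$, or let $\phi\in\{\chi,\chi|\chi|\}$ and $a>0$. Then $\Delta_a$ is defined everywhere, and there is $\theta_0>0$ such that*

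$$\Delta_a(s,t)=\theta\min\{s,t/a\},\qquad \theta=\theta(s,t)\in[\theta_0,1].$$

**Proof.** Put $y=t/a$, $S=|s|$ and $Y=|y|$. We may assume $\min\{s,y\}\ne0$.

We have $\phi_c/a=sy-\mu(s^-)^2-\nu(y^-)^2$, where $\mu=c/a\ge1$ and $\nu=ca\ge1$. The correction is this expression divided by the sum of its derivatives in $s$ and $y$. By symmetry, assume $s\le y$. Then

$$\theta=\begin{cases}
\dfrac{Y}{S+Y},& s>0,\\[2mm]
\dfrac{Y+\mu S}{Y+(2\mu-1)S},& s<0\le y,\\[2mm]
\dfrac{\mu S^2+\nu Y^2-SY}{(2\mu-1)S^2+(2\nu-1)SY},& y<0 .
\end{cases}$$

The first two values lie in $[1/2,1]$. In the third case $Y\le S$, and the denominator exceeds the numerator by $(\mu-1)S^2+\nu Y(2S-Y)\ge0$. The numerator is at least $3S^2/4$, and the denominator is at most $2(\mu+\nu)S^2$.

For $\chi$, the case $s,y>0$ is unchanged, and $\theta=1$ if exactly one of $s,y$ is negative. If both are negative, then

$$\theta=\frac{S^2+a^2Y^2}{(S+a^2Y)\max\{S,Y\}}\in\left[\frac{\min\{1,a^2\}}{1+a^2},\,1\right].$$

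Replacing $\chi$ by $\chi|\chi|$ halves the correction. □

## 4. Nonconvergence and global convergence theories

We say that the method *cycles* if, from some starting vector, all its steps are defined and the iterates form a nonconstant periodic sequence.

**Theorem 4.1.** *Let $\phi$ be any regular NCP function, $\omega\in(0,2)$ and $\varepsilon>0$. There is a linear complementarity problem with a $3\times3$ M-matrix, $\varrho<\varepsilon$ and a nondegenerate solution, on which Method* II($\phi$) *cycles for every $r$. The schedule has period five and delays at most two.*

For small $\varepsilon$ and $0\le r\le\omega$, these problems satisfy (1.1).

**Proof.** Put $C=2/\omega$ and fix $K>\max\{4+8C,\,4C/\varepsilon^2\}$.

*The first component.* There are $a>0$ and $u,u',w,z_1,z_2,z_3$ satisfying (3.4) and

$$0<W:=|w-u|<|u|,\qquad |z_j-u|\le 2W/K\quad(j=1,2,3). \tag{4.1}$$

In case (N), this is Lemma 3.3 with $a$ large. In case (P), use (3.3) with $a$ large, and take $u'=z_1=z_2=u$, $z_3=z$ and $w=T_a(u,z)$.

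*The other two components.* By Lemma 3.1(a), as $h\downarrow0$,

$$T_1(1+h\xi,1+h\zeta)=1+h\bigl((1-\omega)\xi+\omega\zeta+o(1)\bigr)$$

uniformly for bounded $\xi,\zeta$, and the left side is continuous in $\zeta$. Put $v_0=1$ and $v_1=1+h$. The intermediate value theorem gives

$$y_1=1+h\bigl(1/\omega+o(1)\bigr),\qquad y_0=1+h\bigl(1-1/\omega+o(1)\bigr)$$

such that $T_1(v_0,y_1)=v_1$ and $T_1(v_1,y_0)=v_0$. Fix $h$ so small that

$$0<y_1-y_0\le Ch,\qquad |y_j-1|\le Ch<1/2\quad(j=0,1). \tag{4.2}$$

*The problem.* Let $Y$ be the increasing affine function that maps $\{u,w\}$ onto $\{y_0,y_1\}$. Its slope is $b=(y_1-y_0)/W$. Let $\zeta_1\le\zeta_2\le\zeta_3$ be the numbers $z_j$ in increasing order, and define

$$Z(x_2,x_3)=\zeta_1+b_2(x_2-1)+b_3(x_3-1),\qquad b_2=\frac{\zeta_2-\zeta_1}{h},\quad b_3=\frac{\zeta_3-\zeta_2}{h}.$$

Each $z_j$ is a value of $Z$ on $\{v_0,v_1\}^2$. Set

$$F(x)=\bigl(a(x_1-Z(x_2,x_3)),\ x_2-Y(x_1),\ x_3-Y(x_1)\bigr)^{\mathrm T}.$$

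Its matrix has nonpositive off-diagonal entries. By (4.1) and (4.2),

$$\varrho^2=b(b_2+b_3)\le\frac{Ch}{W}\cdot\frac{4W}{Kh}=\frac{4C}{K}<\min\{\varepsilon^2,1/2\}.$$

It is therefore an M-matrix with $\varrho<\varepsilon$.

*Nondegeneracy.* The affine function $\Gamma(\xi)=Z(Y(\xi),Y(\xi))$ has slope $\varrho^2$, and

$$|\Gamma(u)-u|\le|\zeta_1-u|+(b_2+b_3)Ch\le(2+4C)W/K .$$

Its fixed point $\xi^*$ thus satisfies $|\xi^*-u|\le(4+8C)W/K<W$. Consequently $\xi^*$ has the sign of $u$, and $Y(\xi^*)\ge1-2Ch>0$.

If $u>0$, the solution is the positive vector $(\xi^*,Y(\xi^*),Y(\xi^*))^{\mathrm T}$. If $u<0$, it is $(0,Y(0),Y(0))^{\mathrm T}$, where $Y(0)>0$ and $f_1=-a(1-\varrho^2)\xi^*>0$. Both are nondegenerate.

*The cycle.* By the choice of $Y$, we can name $v_0,v_1$ as $v,v'$ so that

$$T_1(v,Y(u))=v',\qquad T_1(v',Y(w))=v .$$

Start from $x^0=(u,v,v)$ and use the following schedule.

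| $p$ | Updated | Values read | $x^{p+1}$ |
|---|---|---|---|
| 0 | $x_2,x_3$ | $x^0$ | $(u,v',v')$ |
| 1 | $x_1$ | $x_1^1=u$; $x_2,x_3$ each from $x^0$ or $x^1$, so that $Z=z_3$ | $(w,v',v')$ |
| 2 | $x_2,x_3$ | $x^2$ | $(w,v,v)$ |
| 3 | $x_1$ | $x_1^1=u$; $x_2,x_3$ each from $x^2$ or $x^3$, so that $Z=z_1$ | $(u',v,v)$ |
| 4 | $x_1$ | $x_1^4=u'$; $x_2,x_3$ each from $x^2$ or $x^4$, so that $Z=z_2$ | $(u,v,v)$ |

Then $x^5=x^0$, and no delay exceeds two. Repeating these five steps proves the theorem. □

Step $p=3$ reads an old value of the component being updated, as the model of [2] permits. The next theorem needs no asynchronism at all.

**Theorem 4.2.** *Let $\phi$ be any regular NCP function and $\omega\in(0,1]$. There is a linear complementarity problem with a nondegenerate solution on which the Jacobi–Newton iteration*

$$x_m^{p+1}=x_m^p-\omega\,\Delta_{a_{mm}}\bigl(x^p_m,f_m(x^p)\bigr),\qquad m=1,\dots,n,$$

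*cycles. Its matrix is a strictly diagonally dominant M-matrix with at most three nonzero entries per row.*

**Proof.** *Case* (N). Apply Lemma 3.3 with $K=1$. Put $\gamma=(z_2-z_1)/(u'-u)\in(0,\gamma_0]$ and

$$Z(\xi)=z_1+\gamma(\xi-u),\qquad F(x)=a\bigl(x_1-Z(x_2),\ x_2-Z(x_1)\bigr)^{\mathrm T}.$$

By (3.4), the iteration interchanges $(u,u)$ and $(u',u')$. For large $a$ we have $Z(0)\le(1-\gamma_0)u+2G/a<0$, so $x^*=0$ is a nondegenerate solution.

*Case* (P). We build a scalar cycle consisting of one long step and many short ones, and let it travel around a ring.

Choose $u,t>0$ as in (3.3), with $K=8$. Take $\delta$ from Lemma 3.1(a) for $s_0=u$, $a_0=1$ and $\eta=1/2$. Fix $a\ge1$ so large that $g=u-T_a(u,u-t/a)$ satisfies

$$7t\le ag\le9t,\qquad g\le\delta .$$

Put $\sigma_0=\min\{1/7,\delta/(36t)\}$, and choose an integer $\nu\ge2$ with $(1-\omega\sigma_0/2)^{\nu-1}<1/2$.

For $\sigma\in[0,\sigma_0]$, put $\beta=\sigma+t/(ag)\le2/7$. For $(\tau_1,\dots,\tau_{\nu-1})$ in the cube $Q=[1/2,3/2]^{\nu-1}$, define

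$$e_1=2g,\qquad y_k=-\frac{\sigma e_k}{1-\omega\tau_k\beta},\qquad e_{k+1}=e_k+\omega\tau_ky_k\quad(1\le k<\nu). \tag{4.3}$$

The denominators are at least $4/7$. Each ratio $e_{k+1}/e_k$ is positive, equals $1$ at $\sigma=0$, decreases strictly with $\sigma$, and is at most $1-\omega\sigma/2$. Hence exactly one $\sigma\in(0,\sigma_0)$ gives $e_\nu=g$. By uniqueness and compactness, it depends continuously on the point of $Q$.

With this $\sigma$, put $\xi^*=u+g$ and $\xi_k=\xi^*-e_k$. Since $g\le e_k\le2g$,

$$|\xi_k-u|\le\delta,\qquad|ay_k|\le4\sigma_0ag\le\delta .$$

Therefore $(\tau_k)_k\mapsto(\tau_a(\xi_k,ay_k))_k$ is a continuous map of $Q$ into itself. Choose a fixed point by Brouwer's theorem, and put $\xi_0=\xi_\nu=u$ and $y_0=t/a$. Then, for $0\le k<\nu$,

$$T_a(\xi_k,\xi_k-y_k)=\xi_{k+1},\qquad y_k=\sigma(\xi_k-\xi^*)+\beta(\xi_k-\xi_{k+1}). \tag{4.4}$$

For $k\ge1$, these identities follow from (4.3) and Lemma 3.1(a). For $k=0$, they are the definitions of $g$ and $\beta$.

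Index $2\nu$ unknowns by $j$ modulo $\nu$ and $i\in\{0,1\}$, and set

$$f_{j,i}(x)=a\bigl[x_{j,i}-\beta x_{j+1,i}-(1-\sigma-\beta)x_{j,1-i}-\sigma\xi^*\bigr].$$

The off-diagonal entries are nonpositive and each row sum is $a\sigma>0$. The solution has all components equal to $\xi^*>0$. At the vector $x^p_{j,i}=\xi_{j+p}$, with subscripts modulo $\nu$, (4.4) gives $f_{j,i}(x^p)=ay_{j+p}$. The next iterate is thus $x^{p+1}_{j,i}=\xi_{j+p+1}$. This sequence is periodic, and it is nonconstant because $\xi_1\ne\xi_0$. □

These cycles need not be stable, and in case (N) they have negative components. For the two standard functions, failure also occurs on an open set of positive starting vectors.

Call $\phi$ *scalar convergent* for a given $\omega$ if $T_a^k(s,z)$ is defined and tends to $z^+$ for all $a>0$, $s\in R$ and $z\ne0$. The function $\phi_{FB}$ is scalar convergent for $0<\omega\le1$. Indeed, $s\mapsto\phi_{FB}(s,a(s-z))$ is concave and $C^1$, with positive derivative. Iterates to the left of its root increase to the root. Iterates to the right decrease until they cross it, or else converge to it.

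**Theorem 4.3.** *Let $\omega\in(0,2)$ and $\varepsilon\in(0,1)$. Let $\phi=\phi_M$, or let $\phi$ be regular and scalar convergent for this $\omega$. There are a linear complementarity problem with a $2\times2$ $H_+$-matrix, $\varrho<\varepsilon$ and a positive solution, and a periodic schedule without delays, such that Method* II($\phi$) *is well defined and fails to converge from a nonempty open set of positive starting vectors.*

*For $\phi_M$ the diagonal is $(1/2,1)$. In the other case the matrix is a positive multiple of a rotation.*

**Proof.** We first find $a_1,a_2,u,z>0$ with $z\ne u$ such that, for $w=T_{a_1}(u,z)$,

1. $(w-u)/(z-u)>2/\varepsilon^2$;
2. $T^k_{a_1}(w,u)\to u$;
3. $T^k_{a_2}(s,y)\to y^+$ for all $s$ and all $y\ne0$.

Suppose $\phi$ is scalar convergent. In case (N), $\lambda_a(u,\cdot)$ would have a zero $t\in(t_1,t_2)$ for large $a$. Then $T_a(u,u-t/a)$ would be undefined at a negative target. Hence (P) holds, and (3.3) gives all three properties with $a_1=a_2$ large.

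For $\phi_M$, take $a_1=1/2$, $a_2=1$ and $u=1$. Lemma 3.5 gives $T_1(s,y)-y^+=(1-\omega\theta)(s-y^+)$, which proves property 3. For $s,z>0$, direct calculation gives

$$T_{1/2}(s,z)=(1-\vartheta)s+\vartheta\frac{z^2}{s},\qquad
\vartheta=\begin{cases}\omega/2,&s\le z,\\[1mm] \dfrac{\omega s^2}{2s^2+z(s-z)},&s\ge z.\end{cases}$$

For $z>1$ we get $(w-1)/(z-1)=\omega(z+1)/2$, so property 1 holds for large $z$. Also $4\omega/9\le\vartheta\le\omega/2$. Put $M(s)=\max\{s,1/s\}$ and $\vartheta_0=\min\{4\omega/9,1-\omega/2\}$. The convexity of $1/s$ gives

$$M(T_{1/2}(s,1))-1\le(1-\vartheta_0)(M(s)-1),$$

which proves property 2.

In either case, put $v=\sqrt{(z-u)(w-u)/2}$ and $b=(z-u)/v$. Define

$$Z(x_2)=u+bx_2,\qquad Y(x_1)=v-b(x_1-u),$$

$$F(x)=\bigl(a_1(x_1-Z(x_2)),\ a_2(x_2-Y(x_1))\bigr)^{\mathrm T}.$$

Then $\varrho^2=b^2=2(z-u)/(w-u)<\varepsilon^2$. The solution has the positive components $u+(z-u)/(1+b^2)$ and $v/(1+b^2)$. Moreover,

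$$Z(v)=z,\qquad Y(w)=-v,\qquad Z(0)=u,\qquad Y(u)=v .$$

In each period, update $x_1$ once, then $x_2$ $k$ times, then $x_1$ $k$ times, and then $x_2$ $k$ times, always from current values. Starting from $(x_1,x_2)$, the four stages produce

$$x_1'=T_{a_1}(x_1,Z(x_2)),\qquad x_2'=T^k_{a_2}(x_2,Y(x_1')),$$

$$x_1''=T^k_{a_1}(x_1',Z(x_2')),\qquad x_2''=T^k_{a_2}(x_2',Y(x_1'')).$$

Let $U$ be a sufficiently small closed disc about $(u,v)$ in the positive quadrant. On $U$, the value $x_1'$ is close to $w$, and $|x_1'-x_1|\ge|w-u|/2$. Apply Lemma 3.4 successively at $(v,-v)$, $(w,u)$ and $(0,v)$. For large $k$ all steps are defined, and

$$x_2'\to0,\qquad x_1''\to u,\qquad x_2''\to v\qquad(k\to\infty)$$

uniformly on $U$. For a fixed large $k$, one period therefore maps $U$ into itself. Every period begins with a step of length at least $|w-u|/2$, so no orbit starting in $U$ converges. □

We finally show that the restrictions on $\phi$ along its zero set cannot be omitted. Given Lemma 3.5, the proof is the standard weighted maximum norm argument for asynchronous iterations [7, 9].

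**Theorem 4.4.** *Let $A$ be an $H_+$-matrix and let* (1.1) *hold. Suppose that either*

(a) *$\phi=\chi$ or $\phi=\chi|\chi|$; or*

(b) *$\phi=\phi_c$ and $1/c\le a_{mm}\le c$ for all $m$.*

*Then, for every $q$, every schedule and every starting vector, Method* II($\phi$) *is well defined and converges to the unique solution, which may be degenerate.*

**Proof.** Choose $\bar\varrho\in(\varrho,1)$ with $\omega(1+\bar\varrho)<2$, and a vector $v>0$ with $D^{-1}|B|v\le\bar\varrho v$. Put $\|x\|=\max_m|x_m|/v_m$. The map $x\mapsto(D^{-1}(Bx-q))^+$ is a contraction in this norm, and its fixed point is the unique solution $x^*$.

Let $\theta_0$ be a common constant from Lemma 3.5 for all diagonal entries. Then

$$\kappa=\max_{\omega\theta_0\le\beta\le\omega}\bigl(|1-\beta|+\beta\bar\varrho\bigr)<1 .$$

Suppose processor $i$ reads a vector $\xi$ with $\|\xi-x^*\|\le R$, and that $\|\tilde\xi-x^*\|\le R$ when it reaches index $m$. The target $z=(L_i\tilde\xi+V_i\xi-q)_m/a_{mm}$ satisfies $|z^+-x_m^*|\le\bar\varrho Rv_m$. By Lemma 3.5, the correction is $\theta(\xi_m-z^+)$. For $0\le\beta\le\omega$,

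$$|\xi_m-\beta(\xi_m-z^+)-x_m^*|\le\bigl(|1-\beta|+\beta\bar\varrho\bigr)Rv_m\le Rv_m .$$

Taking $\beta=r\theta$ preserves the bound on $\tilde\xi$ throughout the sweep. Taking $\beta=\omega\theta$ gives

$$|x_m^{p,i}-x^*_m|\le\kappa Rv_m\qquad(m\in J_i(p)). \tag{4.5}$$

In particular, $\|x^p-x^*\|\le\|x^0-x^*\|$ for all $p$.

Let $R_0=\limsup_p\|x^p-x^*\|$ and $R>R_0$. Put $\epsilon_m^p=|x^p_m-x_m^*|/v_m$ and $\pi_m^p=\sum_{i:\,m\in J_i(p)}e_m^{(i)}$. For large $p$, all vectors read have error at most $R$, and (4.5) gives

$$\epsilon_m^{p+1}-\kappa R\le(1-\pi_m^p)(\epsilon_m^p-\kappa R).$$

Some processor has positive weight at $m$ and updates $m$ infinitely often, so $\sum_p\pi_m^p=\infty$. Hence $R_0\le\kappa R$. Letting $R\downarrow R_0$ gives $R_0=0$. □

We close with three remarks. First, part (b) with $c=1$ makes Theorem 4.2 of [2] global for linear $H_+$-matrix problems with the splittings of Section 2, once $F$ is replaced by $D^{-1}F$. Theorem 4.3 shows that halving a single row can destroy this property. Second, part (b) shows that the examples in Theorems 4.1 and 4.2 must depend on $\phi$. No compact range of positive diagonal entries defeats all regular functions within (1.1). Third, our negative results concern a fixed function and a fixed $\omega$. They do not apply to methods that adapt the function to $D$ or use a line search.
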